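# Maximum-Likelihood Block Error Rates of Binary Linear Codes and Lattices: Independent Fading of the Real Coordinates Is Never Good

Claude

*Autonomous unpublished manuscript*

**Abstract**— We prove that the exact block error rate of maximum-likelihood decoding in Gaussian noise is convex in the SNR of each real coordinate, for every lattice and every BPSK-modulated binary linear code. There is no restriction on the length, the rate or the SNR. Consequently, independent fading of the coordinates never lowers the block error rate. For binary linear codes under i.i.d. fading known to the receiver, we find the best possible code-independent bounds on the equivalent non-fading SNR, for every fading law. Under Rayleigh fading of average SNR $\gamma_0$, it lies between $\frac{\pi}{2}\ln(1+\gamma_0/2)$ and $2\ln(1+\gamma_0/2)$. Weaker bounds, still independent of the length, are obtained when several coordinates fade together. We also show that fading can help if the symmetry of the code is dropped, or if three or more coordinates of a lattice fade together. Applications include rotated lattices, effective-SNR mapping and pulse jamming.

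## I. INTRODUCTION

Whether a fluctuating SNR is worse than a constant one of the same mean is a question about convexity of the error rate. It underlies the use of diversity, power sharing and pulse jamming, and the habit of treating the AWGN channel as the ideal that a coded fading system can at best approach.

Building on the binary case [4], Loyka, Kostina and Gagnon [1], [2] proved that the symbol error rate (SER) of the maximum-likelihood (ML) detector is convex in the SNR for all constellations of dimension $n\le2$. They concluded that fading is never good in those dimensions. For $n\le 2$, convexity was later strengthened to complete monotonicity [5], which allows fading laws to be ordered [6]. In higher dimensions convexity can fail, and the general guarantee is $\gamma\ge(n-2)/d_{\min}^2$, where $d_{\min}$ is the minimum distance to a decision boundary [3]. These results do not decide the standard coded case, in which a long codeword is interleaved and its coordinates fade independently.

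Three partial answers are available in that case.

1. Union bounds can be compared term by term. This motivates signal space diversity [7] and the exponential effective SNR mapping [8], but it does not order the true error rates.
2. Mutual information is concave in each SNR [9]. With Fano's inequality, as in the comparison of more capable channels [10], this gives $P_e\le h(\bar P_e)+\bar P_e\ln M$. Here $P_e$ and $\bar P_e$ are the non-fading and fading block error rates, $M$ is the code size and $h$ is the binary entropy in nats. At a fixed rate, a factor proportional to the length is lost.
3. A recent inequality [12], which sharpens [11], shows that the erasure channel is the worst symmetric channel of a given Bhattacharyya parameter for every binary linear code. This bounds the fading error rate from above. It gives a lower bound for the extreme fading law whose only SNR values are $0$ and $\infty$.

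We show that for binary linear codes and lattices the relevant dimension is that of one fading block, not that of the code. When the real coordinates fade independently, $\bar P_e\ge P_e$ holds with no loss (Theorems 1 and 3). For binary linear codes we obtain optimal two-sided bounds for every i.i.d. fading law (Theorem 4). We also decide exactly when one law is better than another for all such codes, provided that their distribution functions cross at most once (Theorem 5). The proof writes the second derivative of the error rate as a sum of variances over the facets of the decision region.

All results concern the block error rate, which is the SER of the code viewed as a constellation. For complex symbols, where two coordinates fade together, our answer is partial (Corollary 3.2).

## II. SYSTEM MODEL

The $n$ real coordinates are divided into $m$ blocks of dimensions $k_1,\dots,k_m$. The point $\mathbf s=(\mathbf s_1,\dots,\mathbf s_m)$ of a constellation $S\subset\mathbb R^n$ is received as

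$$\mathbf r_b=\sqrt{\gamma_b}\,\mathbf s_b+\boldsymbol\xi_b,\qquad b=1,\dots,m, \tag{1}$$

where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ has density $\phi$. The SNRs $\gamma_b$ are known to the receiver and not to the transmitter. The constellation has at least two points, and is either a finite set of equiprobable points or a translate of a lattice of any rank. The ML detector selects the point whose faded version is nearest to $\mathbf r$.

The SER is $P_e(\gamma_1,\dots,\gamma_m)=1-P_c$. With a single argument, $P_e(\gamma)=P_e(\gamma,\dots,\gamma)$ is the SER in the AWGN channel. If the $\gamma_b$ are random, the average SER is $\bar P_e=\mathrm E\,P_e(\gamma_1,\dots,\gamma_m)$. Partial derivatives are written $P'_{e|\gamma_b}$ and $P''_{e|\gamma_b}$, and $Q$ is the Gaussian tail function.

SNRs lie in $(0,\infty)$ unless stated otherwise. For finite $S$, the SER extends continuously to $[0,\infty]^m$.

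**Definition**: $S$ is *pairwise symmetric* if any two points $\mathbf s,\mathbf s'\in S$ are exchanged by an isometry that maps $S$ onto itself and acts on each block separately.

This property is preserved when the blocks are rescaled. It implies geometric uniformity [13], so the SER does not depend on the transmitted point.

We let $\delta_b\ge0$ be any number such that distinct values of $\mathbf s_b$ are at least $2\delta_b$ apart. The choice $\delta_b=0$ is always allowed.

*Examples*: The following constellations are pairwise symmetric.

- A binary linear code mapped to $\{\pm1\}^n$, with any division into blocks and $\delta_b=1$. The isometry changes the signs of the coordinates in which $\mathbf s$ and $\mathbf s'$ differ, which amounts to adding a codeword. BPSK and ideally bit-interleaved Gray QPSK have $k_b=1$. Symbol-interleaved Gray QPSK has $k_b=2$.
- A lattice, with any division into blocks. The isometry is $\mathbf x\mapsto\mathbf s+\mathbf s'-\mathbf x$.
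- A linear code over $\mathbb Z_q$ with $q$-PSK and $k_b=2$. The map $\mathbf x\mapsto\mathbf c+\mathbf c'-\mathbf x$ exchanges the codewords $\mathbf c$ and $\mathbf c'$, and acts on each PSK plane as a reflection.

From now on, "binary linear code" means the first example with all $k_b=1$, unless QPSK is specified.

## III. CONVEXITY OF SER IN THE SNR OF ONE BLOCK

**Theorem 1**: Let $S$ be pairwise symmetric. For every block $b$ and all $\gamma_1,\dots,\gamma_m>0$, we have $P'_{e|\gamma_b}\le0$ and

$$2\gamma_b\,P''_{e|\gamma_b}\ \ge\ \left(\delta_b^2\gamma_b+1-k_b\right)\left|P'_{e|\gamma_b}\right|. \tag{2}$$

In particular, if $k_b=1$, then $P_e$ is convex in $\gamma_b$ on $(0,\infty)$.

The proof is in the Appendix. In contrast to [1]–[3], the decision regions change shape as $\gamma_b$ varies. Their motion works against convexity, and the symmetry is what controls it.

Inequality (2) is itself a convexity statement in the variable

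$$\psi_b(\gamma)=\int_0^\gamma t^{(k_b-1)/2}e^{-\delta_b^2t/2}\,dt. \tag{3}$$

**Corollary 1.1**: Under the conditions of Theorem 1, and with the other SNRs fixed, $P_e$ is a convex non-increasing function of $\psi_b(\gamma_b)$.

**Proof**: By (2), the ratio $|P'_{e|\gamma_b}|/\psi_b'(\gamma_b)$ is non-increasing in $\gamma_b$. This ratio is $-dP_e/d\psi_b$. Q.E.D.

**Corollary 1.2**: Under the conditions of Theorem 1, $P_e$ is convex in $\gamma_b$ where $\delta_b^2\gamma_b\ge k_b-1$. It is convex in the noise power $1/\gamma_b$ where $\delta_b^2\gamma_b\ge k_b+3$.

**Proof**: The second derivative in $1/\gamma_b$ equals $\gamma_b^3\big(\gamma_bP''_{e|\gamma_b}-2|P'_{e|\gamma_b}|\big)$. Both claims now follow from (2). Q.E.D.

These thresholds depend only on the modulation in one block. For binary codes there is also an upper bound on the second derivative.

**Theorem 2**: For every binary linear code and every coordinate $b$,

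$$\frac12\left|P'_{e|\gamma_b}\right|\ \le\ P''_{e|\gamma_b}\ \le\ \frac12\left(1+\frac1{\gamma_b}\right)\left|P'_{e|\gamma_b}\right|. \tag{4}$$

Thus, with the other SNRs fixed:

2.1. $P_e$ is convex and non-decreasing in the Bhattacharyya parameter $e^{-\gamma_b/2}$.

2.2. $P_e$ is concave and non-decreasing in the uncoded error rate $Q(\sqrt{\gamma_b})$.

**Proof**: The lower bound is (2), and 2.1 is Corollary 1.1. The upper bound is proved in the Appendix. It says that $\sqrt{\gamma_b}\,e^{\gamma_b/2}|P'_{e|\gamma_b}|$ is non-decreasing in $\gamma_b$. Up to a positive constant, this is the derivative of $P_e$ with respect to $Q(\sqrt{\gamma_b})$, which gives 2.2. Q.E.D.

The upper bound in (4) is an equality for uncoded BPSK. The lower bound is approached by long repetition codes.

## IV. AVERAGE SER IN FADING CHANNELS

**Theorem 3**: Let $S$ be pairwise symmetric, and let $\gamma_1,\dots,\gamma_m$ be independent with $\mathrm E\,\psi_b(\gamma_b)<\infty$. Then

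$$\bar P_e\ \ge\ P_e(\gamma_1^*,\dots,\gamma_m^*),\qquad \gamma_b^*=\psi_b^{-1}\big(\mathrm E\,\psi_b(\gamma_b)\big). \tag{5}$$

In particular, for every lattice and every binary linear code whose real coordinates fade independently with finite mean SNRs,

$$\bar P_e\ \ge\ P_e(\mathrm E\gamma_1,\dots,\mathrm E\gamma_n). \tag{6}$$

**Proof**: Condition on $\gamma_2,\dots,\gamma_m$. By independence, Corollary 1.1 and Jensen's inequality, replacing $\gamma_1$ by the constant $\gamma_1^*$ does not increase the average SER. Repeat this for each remaining block. For (6), take $k_b=1$ and $\delta_b=0$, so that $\psi_b(\gamma)=\gamma$. Q.E.D.

For a finite constellation, (5) and (6) also hold with $\bar P_e$ replaced by the average SER of any other receiver, including one that does not know the fading.

**Corollary 3.1**: In the setting of (6), $\bar P_e$ does not increase when the law of any $\gamma_b$ is replaced by one that is smaller in the convex order. In particular, if each $\gamma_b$ is the average of $L$ i.i.d. branch SNRs, then $\bar P_e$ is non-increasing in $L$.

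**Proof**: Condition on the other SNRs and apply Theorem 1. Sample means decrease in the convex order as the sample grows. Q.E.D.

**Corollary 3.2**: Let $S$ be pairwise symmetric with all $k_b=2$ and $\delta_b=\delta$. Under i.i.d. Rayleigh fading of average SNR $\gamma_0$,

$$\bar P_e\ge P_e\big(\Gamma(5/2)^{2/3}\gamma_0\big)\ \text{ for all }\gamma_0,\qquad \bar P_e\ge P_e(\gamma_0)\ \text{ if }\delta^2\gamma_0\ge1. \tag{7}$$

**Proof**: The first bound is (5) with the choice $\delta_b=0$, for which $\psi_b\propto\gamma^{3/2}$.

For the second, $\psi_b(\gamma)\propto F_3(\delta^2\gamma)$, where $F_3$ is the CDF of $X\sim\chi_3^2$. Put $x=\delta^2\gamma_0$. Since $\gamma$ is exponential,

$$\mathrm E\,F_3(\delta^2\gamma)=\mathrm E\,e^{-X/x}=\big(x/(x+2)\big)^{3/2}.$$

It therefore suffices to show that $D(x)=F_3(x)-(x/(x+2))^{3/2}$ is non-negative for $x\ge1$. The derivative $D'$ has the sign of $(x+2)^{5/2}e^{-x/2}-3\sqrt{2\pi}$. The first term is log-concave, exceeds the second at $x=1$, and tends to zero. So on $[1,\infty)$, $D$ first increases and then decreases to $D(\infty)=0$. Finally, $D(1)>0.198-0.193>0$. Q.E.D.

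Thus i.i.d. Rayleigh fading of complex symbols gains less than $0.83$ dB for any lattice or linear PSK code. For binary linear codes with Gray QPSK, it gains nothing at $E_s/N_0\ge0$ dB.

## V. UNIVERSAL BOUNDS FOR BINARY LINEAR CODES

In this section $\gamma_1,\dots,\gamma_n$ are i.i.d. copies of $\gamma$. Define

$$Z=\mathrm E\,e^{-\gamma/2}=e^{-\gamma_Z/2},\qquad p=\mathrm E\,Q(\sqrt\gamma)=Q(\sqrt{\gamma_Q}). \tag{8}$$

The AWGN channel of SNR $\gamma_Z$ has the same Bhattacharyya parameter as the fading channel. The AWGN channel of SNR $\gamma_Q$ has the same uncoded error rate.

**Theorem 4**: For every binary linear code and every fading law,

$$P_e(\gamma_Z)\ \le\ \bar P_e\ \le\ P_e(\gamma_Q). \tag{9}$$

Both bounds are optimal for each law: (9) fails for some code if $\gamma_Z$ is decreased or $\gamma_Q$ is increased.

**Proof**: Apply Jensen's inequality to one coordinate at a time, using 2.1 for the lower bound and 2.2 for the upper bound.

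The upper bound is an equality for uncoded BPSK. For the repetition code of length $n$, Craig's formula [17] gives

$$\bar P_e=\mathrm E\,Q\big(\sqrt{\gamma_1+\dots+\gamma_n}\big)=\frac1\pi\int_0^{\pi/2}\Big(\mathrm E\,e^{-\gamma/(2\sin^2\theta)}\Big)^nd\theta. \tag{10}$$

The expectation in the integrand is continuous in $\theta$ and has maximum $Z$, so $\bar P_e^{1/n}\to Z$. In the AWGN channel, $P_e(\gamma')^{1/n}\to e^{-\gamma'/2}$, which exceeds $Z$ if $\gamma'<\gamma_Z$. Q.E.D.

By continuity, (9) also holds for laws with atoms at $0$ and $\infty$. When these are the only values, the lower bound is the block error inequality of [12] for the AWGN channel.

**Corollary 4.1**: For every binary linear code in i.i.d. Rayleigh fading of average SNR $\gamma_0$,

$$P_e\Big(2\ln\big(1+\tfrac{\gamma_0}2\big)\Big)\ \le\ \bar P_e\ \le\ P_e\Big(\tfrac\pi2\ln\big(1+\tfrac{\gamma_0}2\big)\Big). \tag{11}$$

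Neither of the constants $2$ and $\pi/2$ can be improved.

**Proof**: Here $Z=(1+\gamma_0/2)^{-1}$ and $(1-2p)^2=\gamma_0/(2+\gamma_0)=1-Z$. Pólya's inequality [18] states that $(1-2Q(x))^2\le1-e^{-2x^2/\pi}$. At $x=\sqrt{\gamma_Q}$ it gives $\gamma_Q\ge\frac\pi2\ln(1/Z)$, and the ratio of the two sides tends to $1$ as $\gamma_0\to0$. Now apply Theorem 4. Q.E.D.

The two SNRs in (11) differ by $1.05$ dB. The AWGN curve of any binary linear code thus locates its whole Rayleigh curve to that accuracy in equivalent SNR, from the waterfall to the error floor.

The same two parameters order many pairs of fading channels.

**Theorem 5**: Let $F$ and $G$ be the CDFs of two fading laws, and suppose that $F-G$ changes sign at most once. Then $\bar P_e(F)\le\bar P_e(G)$ for every binary linear code if and only if

$$p_F\le p_G\quad\text{and}\quad Z_F\le Z_G. \tag{12}$$

**Proof**: Necessity follows from uncoded BPSK and from (10).

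For sufficiency we change the law of one coordinate at a time, using the cut argument of [16]. Let $f(\gamma)$ be the SER as a function of that coordinate's SNR, with the others fixed. Then

$$\int f\,dF-\int f\,dG=\int_0^\infty|f'|\,(F-G)\,d\gamma. \tag{13}$$

Suppose that $F-G$ changes from negative to positive at $\gamma_c$. By 2.1, $|f'|=\lambda(\gamma)\cdot\frac12e^{-\gamma/2}$ with $\lambda\ge0$ non-increasing. Hence $(\lambda-\lambda(\gamma_c))(F-G)\le0$ everywhere, and (13) is at most $\lambda(\gamma_c)(Z_F-Z_G)\le0$.

Suppose that the sign changes from positive to negative. By 2.2, $|f'|=\lambda(\gamma)\,|dQ(\sqrt\gamma)/d\gamma|$ with $\lambda\ge0$ non-decreasing. In the same way, (13) is at most $\lambda(\gamma_c)(p_F-p_G)\le0$.

If the sign does not change, then (12) forces $F\le G$, and (13) is again non-positive. Q.E.D.

*Example*: Two distinct Nakagami SNR densities cross at most twice, so their CDFs cross at most once. Let their parameters be $m_F>m_G$ and their average SNRs be $\gamma_F,\gamma_G$. Then $F<G$ near zero, so only the condition on $Z$ is needed. The first channel is therefore at least as good as the second for all binary linear codes exactly when

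$$\big(1+\gamma_F/(2m_F)\big)^{m_F}\ge\big(1+\gamma_G/(2m_G)\big)^{m_G}.$$

## VI. WHEN FADING CAN BE GOOD

Neither the symmetry nor a restriction on the block dimension can be omitted from (6).

**Theorem 6**: Fix any non-constant fading law with finite mean $\gamma_0$.

6.1. There is a finite constellation for which i.i.d. fading of the real coordinates with this law gives $\bar P_e<P_e(\gamma_0)$.

6.2. Let $k\ge3$, and let all coordinates of $\mathbb Z^k$ share the SNR $\varepsilon\gamma$. Then $\bar P_e<P_e(\varepsilon\gamma_0)$ for all small $\varepsilon>0$.

**Proof**: Part 6.1 is proved in the Appendix. For 6.2,

$$P_c(\gamma)=\big(1-2Q(\sqrt\gamma/2)\big)^k\sim(\gamma/2\pi)^{k/2}\quad\text{as }\gamma\to0.$$

By Fatou's lemma and strict convexity, $\liminf_{\varepsilon\to0}\bar P_c/P_c(\varepsilon\gamma_0)\ge\mathrm E(\gamma/\gamma_0)^{k/2}>1$. Q.E.D.

For all lattices, Corollary 1.1 gives convexity in $\gamma_b^{(k_b+1)/2}$, and this example shows that no exponent below $k_b/2$ is possible. We do not know whether $P_e$ is always convex in $\gamma_b$ itself for pairwise symmetric constellations with $k_b=2$. A positive answer would remove the $0.83$ dB in Corollary 3.2.

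## VII. APPLICATIONS

*Rotated Lattices*: Signal space diversity [7] rotates a lattice and interleaves its real coordinates, so that the fading SER approaches the AWGN one. The AWGN SER does not depend on the rotation. By (6), under i.i.d. fading and lattice decoding, no rotation of any lattice can go below it, at any SNR or in any dimension.

*Effective SNR Mapping*: System simulations often replace a varying SNR by an exponential average such as $\gamma_Z$, and read the error rate from the AWGN curve [8]. For binary linear codes with i.i.d. SNRs and ML decoding, Theorem 4 shows that this prediction is a lower bound on the true error rate. The prediction from the uncoded error rate is an upper bound.

*Power Sharing for the Transmitter*: Suppose that the power of each real coordinate of a lattice or a binary linear code is drawn independently at random. By (6), this does not improve on using the mean powers, even if the receiver knows the draws.

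*Power Sharing for a Jammer*: In [1], the jammer holds its power fixed over a constellation symbol. Against an interleaved code it can vary the power within a codeword. Let it choose i.i.d. Gaussian noise powers $N_b\ge0$ with $\mathrm E N_b\le P_N$, known to the receiver, so that $\gamma_b=1/N_b$. The classical analysis of pulse jamming [19] treats uncoded error rates and bounds on coded ones. Theorem 4 carries it over to the exact coded error rate.

**Theorem 7**: Let $\gamma=1/P_N$, and let $\gamma_J\approx1.42$ be the maximizer of $xQ(\sqrt x)$. The following hold for every binary linear code.

7.1. If $\gamma\le\gamma_J$, then constant noise power maximizes the SER among i.i.d. strategies.

7.2. If $\gamma>2$, then constant power is not optimal. The strategy with $N_b=1/2$ with probability $2/\gamma$, and $N_b=0$ otherwise, achieves

$$\bar P_e\ \ge\ P_e\big(2+2\ln(\gamma/2)\big)\ >\ P_e(\gamma). \tag{14}$$

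**Proof**: The increasing function $Q(N^{-1/2})$ vanishes at $N=0$, is convex for $N\le1/3$, and is concave for $N\ge1/3$. Its least concave majorant therefore coincides with it for $N\ge1/\gamma_J$ (see also [4]). If $\gamma\le\gamma_J$, every strategy thus has $\gamma_Q\ge\gamma$, and 7.1 follows from (9).

In 7.2, $Z=2/(e\gamma)$, so $\gamma_Z=2+2\ln(\gamma/2)<\gamma$. Apply (9) and the strict monotonicity of the AWGN SER. Q.E.D.

## IX. APPENDIX

**Proof of Theorem 1**: We use the following case of the Brascamp–Lieb inequality [14]. If $\mathbf w$ is a standard Gaussian vector in a Euclidean space, conditioned to lie in a convex set of positive measure, then for every fixed $\mathbf y$,

$$\operatorname{Var}(\mathbf w^T\mathbf y)\le|\mathbf y|^2. \tag{15}$$

For lattices, the facet symmetry in step (ii) goes back to Minkowski, and the vanishing of the first-order boundary term in step (iii) appears in [15].

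*(i) Normalization.* Fix the SNRs and the block $b$, and put $k=k_b$. Multiply each block of $S$ by the square root of its SNR, and move the transmitted point to the origin. The resulting set, again called $S$, is pairwise symmetric. Let $\mathbf A$ be the orthogonal projection onto block $b$. For $\mathbf v\in S$, the number $a=|\mathbf{Av}|^2$ is either $0$ or at least $4\delta_b^2\gamma_b$.

Let $P(t)$ be the probability of correct decision when $\gamma_b$ is replaced by $t\gamma_b$. Then

$$P'(1)=-\gamma_bP'_{e|\gamma_b},\qquad P''(1)=-\gamma_b^2P''_{e|\gamma_b}. \tag{16}$$

Dividing block $b$ of the output by $\sqrt t$ gives $P(t)=\int_{\Omega(t)}p_t\,d\mathbf x$, where

$$p_t(\mathbf x)=t^{k/2}e^{-(t-1)|\mathbf{Ax}|^2/2}\phi(\mathbf x),$$

$$\Omega(t)=\left\{\mathbf x:\ (\mathbf x-\mathbf v/2)^T\big(\mathbf v+(t-1)\mathbf{Av}\big)\le0\ \text{ for all }\mathbf v\in S\setminus\{\mathbf 0\}\right\}.$$

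For $t$ near $1$, a fixed finite set of these constraints suffices. For a lattice this holds because a vector that defines a facet has length at most twice the covering radius of the lattice in its span.

Write $\Omega=\Omega(1)$. Let $F_{\mathbf v}$ be its facet on the bisector of $\mathbf 0$ and $\mathbf v$, with outer normal $\mathbf v/|\mathbf v|$. On $F_{\mathbf v}$ put $\mathbf w=\mathbf x-\mathbf v/2$ and $\ell=\mathbf w^T\mathbf{Av}$. Then $\mathbf w\perp\mathbf v$, and

$$\phi(\mathbf x)=e^{-|\mathbf v|^2/8}\phi(\mathbf w),\qquad \mathbf v^T\mathbf{Ax}=\ell+\frac a2,\qquad |\mathbf{Ax}|^2=|\mathbf{Aw}|^2+\ell+\frac a4. \tag{17}$$

For a function $f$ on the facets, define

$$T[f]=\sum_{\mathbf v}\frac1{|\mathbf v|}\int_{F_{\mathbf v}}f\,\phi(\mathbf x)\,d\sigma,$$

where the sum is over the facets and $\sigma$ is surface measure (counting measure if $n=1$).

*(ii) Symmetry of the facets.* The facet $F_{\mathbf v}$ consists of the points for which both $\mathbf 0$ and $\mathbf v$ are nearest points of $S$. It is therefore preserved by the isometry that exchanges them. This isometry fixes $\mathbf v/2$ and acts as $\mathbf w\mapsto\mathbf{Ow}$, where $\mathbf O$ is orthogonal, $\mathbf{OA}=\mathbf{AO}$ and $\mathbf{Ov}=-\mathbf v$. It preserves $\phi(\mathbf w)$ and $|\mathbf{Aw}|$, and it changes the sign of $\ell$. Hence, on each facet,

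$$\int_{F_{\mathbf v}}\ell\,\phi\,d\sigma=\int_{F_{\mathbf v}}\ell\,|\mathbf{Aw}|^2\phi\,d\sigma=0. \tag{18}$$

By (17), under the normalized measure $\phi\,d\sigma$ on $F_{\mathbf v}$, the vector $\mathbf w$ is a standard Gaussian in $\mathbf v^\perp$ conditioned on a convex set. By (18), the second moment of $\ell$ equals its variance. By (15), this variance is at most $|\mathbf{Av}|^2=a$. Summing over the facets gives

$$T[\ell^2]\le T[a]. \tag{19}$$

*(iii) First derivative.* At $t=1$, the hyperplane of $F_{\mathbf v}$ moves with outward normal velocity $-\ell/|\mathbf v|$. So, for $f_t=p_t$ or $f_t=\partial_tp_t$,

$$\frac d{dt}\int_{\Omega(t)}f_t\,d\mathbf x\,\bigg|_{t=1}=\int_\Omega\partial_tf_t\big|_{t=1}\,d\mathbf x-T\!\left[\ell f_1/\phi\right]. \tag{20}$$

This first-variation formula remains valid when facets appear or disappear at $t=1$. Indeed, $\Omega(t)$ and $\Omega$ differ only within layers of thickness $O(|t-1|(1+|\mathbf x|))$ around finitely many distinct hyperplanes. The integrands have Gaussian decay, so the overlap of two layers contributes $o(|t-1|)$. The layer around a hyperplane that carries no facet of $\Omega$ also contributes $o(|t-1|)$.

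For $f_t=p_t$, the last term of (20) is $T[\ell]=0$. Rescaling block $b$ preserves pairwise symmetry, so the same argument applies at every $t>0$:

$$P'(t)=\int_{\Omega(t)}\partial_tp_t\,d\mathbf x. \tag{21}$$

At $t=1$,

$$\partial_tp_t=\tfrac12\big(k-|\mathbf{Ax}|^2\big)\phi=\tfrac12\operatorname{div}(\phi\,\mathbf{Ax}).$$

The divergence theorem, with (17) and (18), gives

$$P'(1)=\tfrac12T[\ell+a/2]=\tfrac14T[a]\ge0. \tag{22}$$

*(iv) Second derivative.* Apply (20) to (21). By (17) and (18), the boundary term is

$$-\tfrac12T\big[\ell\,(k-|\mathbf{Aw}|^2-\ell-a/4)\big]=\tfrac12T[\ell^2].$$

For the volume term, at $t=1$,

$$\partial_t^2p_t=\left[\tfrac14\big(k-|\mathbf{Ax}|^2\big)^2-\tfrac k2\right]\phi=\tfrac14\operatorname{div}\left[\big(k-2-|\mathbf{Ax}|^2\big)\phi\,\mathbf{Ax}\right].$$

By the divergence theorem, (17) and (18), its integral over $\Omega$ is

$$\tfrac14T\left[\left(k-2-|\mathbf{Aw}|^2-\ell-\tfrac a4\right)\left(\ell+\tfrac a2\right)\right]=\tfrac18T\left[a\left(k-2-|\mathbf{Aw}|^2-\tfrac a4\right)\right]-\tfrac14T[\ell^2].$$

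Adding the two terms yields the identity

$$P''(1)=\tfrac18\,T\left[a\left(k-2-\tfrac a4\right)+2\ell^2-a|\mathbf{Aw}|^2\right]. \tag{23}$$

*(v) Conclusion.* Since $\ell=(\mathbf{Aw})^T\mathbf{Av}$, the Cauchy–Schwarz inequality gives $\ell^2\le a|\mathbf{Aw}|^2$. Together with (19), this shows that $T[2\ell^2-a|\mathbf{Aw}|^2]\le T[a]$. Also, $a^2/4\ge\delta_b^2\gamma_b\,a$ on every facet. From (22) and (23),

$$P''(1)\le\tfrac18\big(k-1-\delta_b^2\gamma_b\big)T[a]=\tfrac12\big(k-1-\delta_b^2\gamma_b\big)P'(1).$$

By (16), this is (2). Q.E.D.

**Proof of the upper bound in Theorem 2**: Here $k=1$, so $\ell^2=a|\mathbf{Aw}|^2$. Moreover, $a\in\{0,4\gamma_b\}$. Thus (23) becomes

$$P''(1)=-\tfrac12(1+\gamma_b)P'(1)+\tfrac18T[\ell^2].$$

Drop the last term, which is non-negative, and use (16). Q.E.D.

**Proof of Theorem 6.1**: The binary error rate with very unequal priors is not convex in the SNR. We imitate such priors with a tight cluster of equiprobable points.

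Let $\phi_\pm$ be the densities of $\mathcal N(\pm\sqrt\gamma,1)$. For $L>0$, put

$$D_L(\gamma)=\int\big(\phi_--e^L\phi_+\big)_+\,dr.$$

Under $\phi_-$, the variable $\Lambda=\ln(\phi_-/\phi_+)$ is $\mathcal N(2\gamma,4\gamma)$, and $D_L(\gamma)=\mathrm E(1-e^{L-\Lambda})_+$. Hence

$$(1-e^{-1})\,Q\!\left(\frac{L+1-2\gamma}{2\sqrt\gamma}\right)\le D_L(\gamma)\le Q\!\left(\frac{L-2\gamma}{2\sqrt\gamma}\right).$$

The lower bound increases with $\gamma$. For fixed $\gamma$, both bounds are $\exp(-L^2/(8\gamma)+O(L))$ as $L\to\infty$. The fading law is not constant, so $\Pr[\gamma\ge\gamma']>0$ for some $\gamma'>\gamma_0$. We can therefore fix $L$ so large that

$$\mathrm E\,D_L(\gamma)>D_L(\gamma_0). \tag{24}$$

In $\mathbb R^{1+J}$, take the $M=2^J+1$ points $(1,\pm\eta,\dots,\pm\eta)$ and $(-1,0,\dots,0)$. Here $\eta=c/\sqrt{\gamma_0}$ and $c=L\sqrt{\pi/2}/J$. Give the first coordinate the SNR $\gamma$ and all others the SNR $\gamma_0$. Since $MP_c$ is the integral of the largest likelihood,

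$$MP_c=\mathrm E\int\max(X\phi_+,\phi_-)\,dr,\qquad X=\prod_{j=1}^Je^{c|\xi_j|-c^2/2},$$

where the $\xi_j$ are independent standard Gaussians.

As $J\to\infty$, $X\to e^L$ in probability, and $\mathrm EX=(2-2Q(c))^J\to e^L$. By Scheffé's lemma, $\mathrm E|X-e^L|\to0$. Hence $MP_c\to e^L+D_L(\gamma)$ uniformly in $\gamma$. By (24), we can fix $J$ such that fading of the first coordinate alone strictly lowers the SER.

Finally, repeat each of the last $J$ coordinates $R$ times, with its amplitude divided by $\sqrt R$. This leaves the AWGN SER unchanged. Under i.i.d. fading of all coordinates, each group of repetitions is equivalent to one coordinate whose SNR is the average of $R$ independent copies of $\gamma$. These averages converge almost surely to $\gamma_0$ as $R\to\infty$. The SER is bounded and continuous, so the strict inequality persists for large $R$. Q.E.D.
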